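\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}
\title{Sharp doubly exponential error bounds for high-index saddle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Euler scheme for high-index saddle dynamics is known to be first-order accurate on a time interval $[0,T]$. We determine how its error constant grows with $T$. For energies with a bounded, Lipschitz continuous Hessian, a prescribed bound on the initial force, and any positive index below the dimension, the logarithm of the best constant is $c_*e^{\beta LT/2}+O(T)$. Here $c_*$ is explicit, $L$ bounds the Hessian and $\beta$ is the relaxation parameter of the position. On this class, no deterministic algorithm with $n$ evaluations improves on the worst-case error of $n$ Euler steps by more than a factor $e^{O(T)}$. For index 1 in three dimensions we give a single smooth energy with a doubly exponential error constant. In the same setting we give smooth energies whose pathways settle near one of two nondegenerate saddle points by time $T$, although even a randomized algorithm needs doubly exponentially many evaluations to tell which. For the generalized dynamics of non-gradient systems, $c_*$ is larger by exactly the factor $\sqrt2$.
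\end{abstract}

\section{Introduction}
Saddle points of an energy $E(x)$ govern the transitions between the stable states of many physical and chemical systems. The gentlest ascent dynamics \cite{EZ} searches for saddle points of Morse index 1, and the high-index saddle dynamics (HiSD) \cite{YZZ} searches for those of any index $k$. A solution landscape \cite{YPRL} records which saddle point each search leads to, so its construction depends on following the searching pathways accurately.

Zhang, Zhang and Zheng \cite{ZZZ} proved that the Euler scheme with Gram--Schmidt orthonormalization and step size $\tau$ follows the pathway on $[0,T]$ with error at most $Q\tau$. They assume that the force and the Hessian are globally Lipschitz continuous. Finite-time estimates have since been proved for a semi-implicit scheme \cite{Semi}, for a scheme without multiplier terms \cite{Und}, and for semilinear elliptic problems \cite{PDE}. In \cite{Rob} the constant for the sphere-constrained dynamics was made independent of $k$, in an averaged norm and under a condition on the parameters. Convergence near a saddle point was studied in \cite{Conv} for the discrete dynamics and in \cite{Stab} for the continuous one. In \cite{LO} it was shown that index-1 searches can cycle.

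These works do not determine the size of $Q$. In \cite{ZZZ} an a priori bound for $\|x\|$, which is exponential in $kT$, becomes a coefficient in a Gronwall inequality. The resulting constant is doubly exponential in $T$. One might expect this to be an artifact of the proof. The velocity of HiSD is a reflection of the gradient flow velocity, and for gradient flow the same hypotheses give a single exponential.

In this paper we show that the double exponential is unavoidable, and we find its exact leading term. Let $L$ bound the Hessian, let $M$ bound its Lipschitz constant, and let $f$ bound the initial force. With the relaxation parameters $\beta,\gamma$ of HiSD, set
\begin{equation}\label{Lam}
\Lambda=\int_0^T\sqrt{\beta\gamma Mfe^{\beta Lt}}\,dt
=\frac2L\sqrt{\frac{\gamma Mf}{\beta}}\,\big(e^{\beta LT/2}-1\big).
\end{equation}
For $T\ge1$, with the other parameters fixed and $k$ below the dimension, we prove the following.
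\begin{itemize}
\item[(i)] The worst-case error of $n$ Euler steps is $e^{O(T)}\min\{1,e^\Lambda/n\}$, in the sense of two-sided bounds. So is the least worst-case error of any deterministic algorithm with $n$ evaluations. In particular, the best constant satisfies $\log Q=\Lambda+O(T)$ (Theorem \ref{main} and Corollary \ref{cor}).
\item[(ii)] For $k=1$ in $\R^3$, doubly exponential growth occurs for one fixed smooth energy and fixed initial data (Theorem \ref{fixed}).
\item[(iii)] For $k=1$ in $\R^3$ and large $T$, there are uniformly smooth energies whose pathways settle near one of two nondegenerate saddle points by time $T$, and deciding which one takes at least $\exp(e^{cT})$ evaluations. This holds for randomized algorithms and for methods of any order (Theorem \ref{two}). The constant $c>0$ here is not claimed to be sharp.
\item[(iv)] For the generalized HiSD of non-gradient systems \cite{YYZ}, statement (i) holds with $\sqrt2\Lambda$ in place of $\Lambda$ (Theorem \ref{gen}).
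\end{itemize}
These are worst-case statements. In the examples the force becomes exponentially large along the pathway, and Theorem \ref{upper} shows that this is necessary for doubly exponential growth.

The mechanism is a feedback. An error in the position changes the Hessian, which turns the directional vectors, which in turn redirect the whole force. To find the exact rate of this feedback we write HiSD as a second-order equation in the potential $\|\nabla E\|^2/2$. The difficulty in attaining the rate is that the Hessian is bounded, so its derivative along a long pathway must average to zero. We therefore let the pathway run perpendicular to the force and place the third derivative in the direction of the force.

Hiding small bumps between evaluation points is a classical device of information-based complexity; see \cite{Kac,Hei} for initial value problems, where it gives the optimal order in $n$ on a fixed interval. The role of the size of the solution in the cost of long-time integration appears in the upper bounds of \cite{BGP} for polynomial equations. What is new here is the growth in $T$ for the particular vector fields of HiSD.

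Section 2 fixes the setting. Section 3 proves the upper bound and Section 4 the matching lower bound. Section 5 gives the two smooth examples, Section 6 treats non-gradient systems, and Section 7 concludes.

\section{Formulation of the problem}
Let $E\in C^2(\R^N)$, $F=-\nabla E$, $J=-\nabla^2E$ and $1\le k<N$. For $\beta,\gamma>0$, HiSD is the system
\begin{equation}\label{sd}
\left\{
\begin{aligned}
\dot x&=\beta\Big(I-2\sum_{j=1}^kv_jv_j^\top\Big)F(x),\\
\dot v_i&=\gamma\Big(I-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)J(x)v_i,\qquad1\le i\le k.
\end{aligned}\right.
\end{equation}
We write $V=[v_1,\dots,v_k]$, $P=VV^\top$ and $R=I-2P$. The initial state $(x_0,V_0)$ has $V_0^\top V_0=I$. Whenever $V$ is orthonormal, $V^\top\dot V$ is skew-symmetric. Hence $V$ stays orthonormal and $R$ is an orthogonal reflection. Norms are Euclidean for vectors and spectral for matrices.

\medskip\noindent\textbf{Assumption A:} For given $L,M,f>0$ and all $x,y\in\R^N$,
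$$\|J(x)\|\le L,\qquad\|J(x)-J(y)\|\le M\|x-y\|,\qquad\|F(x_0)\|\le f.$$

\begin{remark}\label{compare}
The hypothesis of \cite{ZZZ} uses a single constant $L_0$:
$$\|J(x)-J(y)\|+\|F(x)-F(y)\|\le L_0\|x-y\|,\qquad\|F(x)\|\le L_0(1+\|x\|).$$
For $x_0=0$ it implies Assumption A with $L=M=f=L_0$, and it follows from Assumption A if $L+M\le L_0$ and $f\le L_0$.
\end{remark}

Throughout, $T\ge1$ and
$$K=e^T(f+f^{-1}).$$
Unless stated otherwise, the positive constants $c,C,C_i$ and those implied by $O(\cdot)$ depend only on $\beta,\gamma,L,M,k,N$. We write $K^{O(1)}$ for a quantity between $K^{-C}$ and $K^C$.

Let $\tau=T/n$ and $t_m=m\tau$. The scheme of \cite{ZZZ} takes an explicit Euler step for (\ref{sd}) from $(x_{m-1},V_{m-1})$ to $(x_m,\tilde V_m)$ and sets $V_m=\mathrm{GS}(\tilde V_m)$, where GS is the Gram--Schmidt map. The matrix $V_{m-1}^\top\tilde V_m$ is the identity plus a skew-symmetric matrix. Thus $\tilde V_m$ has full rank, and the scheme is defined for every $\tau$. Since $R$ is orthogonal and $\|J\|\le L$,
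\begin{equation}\label{apriori}
\Big|\frac d{dt}\|F(x)\|\Big|\le\beta L\|F(x)\|,\quad
\|F(x(t))\|\le fe^{\beta Lt},\quad\|F(x_m)\|\le fe^{\beta Lt_m}.
\end{equation}

The worst-case error of the scheme is
$$\Err_n=\sup\max_{1\le m\le n}\big(\|x(t_m)-x_m\|+\|V(t_m)-V_m\|\big),$$
where the supremum is over all $(E,x_0,V_0)$ satisfying Assumption A.

We compare the scheme with arbitrary algorithms. An algorithm knows the parameters and the initial state, and it learns about $E$ through \emph{evaluations} at adaptively chosen points. One evaluation returns $E$ and all its existing derivatives at one point. Let $\Err_n^*$ be the infimum, over deterministic algorithms with at most $n$ evaluations, of the worst-case error in approximating $x(T)$ under Assumption A. The Euler scheme is such an algorithm, so $\Err_n^*\le\Err_n$.

\section{Upper bounds for the Euler scheme}
\subsection{Auxiliary estimates}
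We first eliminate $\dot V$ from the dynamics of the position.

\begin{lemma}\label{second}
Every solution of (\ref{sd}) satisfies $\dot R=\gamma(RJR-J)$ and
\begin{equation}\label{newton}
\ddot x=(\beta+\gamma)R\frac d{dt}F(x)-\beta\gamma J(x)F(x).
\end{equation}
\end{lemma}
\begin{proof}
We have $\dot V=\gamma(I-P)JV+V(V^\top\dot V)$ with $V^\top\dot V$ skew-symmetric. Hence $\dot P=\gamma\big((I-P)JP+PJ(I-P)\big)$, which is the first identity. Differentiating $\dot x=\beta RF$ gives
$$\ddot x=\beta\gamma(RJR-J)F+\beta RJ\dot x=(\beta+\gamma)RJ\dot x-\beta\gamma JF,$$
and $J\dot x=\frac d{dt}F(x)$.
\end{proof}

The term $JF$ is the gradient of $\|F\|^2/2$, and its local Lipschitz constant is at most $M\|F\|+L^2$. This suggests the growth rate $\sqrt{\beta\gamma M\|F\|}$. We absorb the other term of (\ref{newton}) into a modified velocity. For states $X=(x,V)$ and $Y=(y,U)$, let $R_U=I-2UU^\top$ and
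\begin{align*}
\Omega&=\big(1+\beta\gamma M\|F(x)\|\big)^{1/2},\\
p&=\beta\big(RF(x)-R_UF(y)\big)-(\beta+\gamma)R\big(F(x)-F(y)\big),\\
D(X,Y)&=\Omega\|x-y\|+\|p\|+C_1\Omega\|V-U\|,
\end{align*}
where $C_1=\max\{1,4(\beta+\gamma)L/(\gamma M)\}$.

\begin{lemma}\label{stab}
Suppose $J$ satisfies the bounds in Assumption A. Then any two solutions $X,Y$ of (\ref{sd}) satisfy
$$\frac d{dt}D(X,Y)\le(\Omega+C)D(X,Y)\quad\text{for almost every }t.$$
\end{lemma}
\begin{proof}
Put $e=x-y$ and $e_F=F(x)-F(y)$. Then $\|e_F\|\le L\|e\|$ and $p=\dot e-(\beta+\gamma)Re_F$. We subtract (\ref{newton}) for $Y$ from (\ref{newton}) for $X$. The terms containing $\dot e_F$ cancel in $\dot p$, which leaves
\begin{align*}
\dot p={}&-(\beta+\gamma)\dot Re_F+(\beta+\gamma)(R-R_U)J(y)\dot y\\
&-\beta\gamma\big(J(x)-J(y)\big)F(x)-\beta\gamma J(y)e_F.
\end{align*}
We have $\|\dot R\|\le2\gamma L$, $\|\dot y\|\le\beta(\|F(x)\|+L\|e\|)$ and $\|R-R_U\|\le\min\{2,4\|V-U\|\}$. Therefore
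$$\|\dot p\|\le(\Omega^2+C)\|e\|+C_1\Omega^2\|V-U\|.$$
The definition of $p$, (\ref{sd}) and (\ref{apriori}) give, respectively,
$$\|\dot e\|\le\|p\|+C\|e\|,\quad\|\dot V-\dot U\|\le C(\|e\|+\|V-U\|),\quad|\dot\Omega|\le C\Omega.$$
Together these yield
$$\dot D\le\Omega\|p\|+\Omega^2\|e\|+C_1\Omega^2\|V-U\|+CD=(\Omega+C)D.$$
\end{proof}

\subsection{Error estimates}
\begin{theorem}\label{upper}
Under Assumption A, for all $n\ge1$ and $1\le m\le n$,
\begin{align*}
\|x(t_m)-x_m\|+\|V(t_m)-V_m\|
&\le K^C\tau\exp\Big(\int_0^{t_m}\sqrt{\beta\gamma M\|F(x(t))\|}\,dt\Big)\\
&\le K^Ce^\Lambda\tau.
\end{align*}
\end{theorem}
\begin{proof}
We transport local errors along exact solutions, as in \cite[Section II.3]{HNW}. Let $X_m=(x_m,V_m)$, and let $Y$ solve (\ref{sd}) with $Y(t_{m-1})=X_{m-1}$. By (\ref{apriori}), the force along $Y$ is at most $K^C$ up to time $t_m$. So $\dot Y$ is $K^C$-Lipschitz in time, and $(x_m,\tilde V_m)$ is within $K^C\tau^2$ of $Y(t_m)$.

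The map GS is smooth near the compact set of orthonormal frames, fixes this set pointwise, and takes its values in it. Hence $\|\mathrm{GS}(W)-U\|\le C\|W-U\|$ for all full-rank $W$ and orthonormal $U$. It follows that $X_m$ is also within $K^C\tau^2$ of $Y(t_m)$.

On states whose force is at most $K^C$, the function $D(X(t_m),\cdot)$ has a Lipschitz constant of the form $K^C$. By Lemma \ref{stab}, the numbers $D_m=D(X(t_m),X_m)$ therefore satisfy
$$D_m\le\exp\Big(\int_{t_{m-1}}^{t_m}(\Omega+C)\,dt\Big)D_{m-1}+K^C\tau^2,\qquad D_0=0.$$
We iterate this inequality and use $1\le\Omega\le1+\sqrt{\beta\gamma M\|F(x)\|}$ to get the first estimate. The second follows from (\ref{apriori}).
\end{proof}

\section{Lower bounds for arbitrary algorithms}
\subsection{A family of planar energies}
We start with $k=1$ and $N=2$. Write $x=(s,z)$ and $v=(\cos\alpha,\sin\alpha)^\top$ with $\alpha=\theta/2-\pi/4$. Subscripts on $F$ and $J$ denote components, and the subscripts $s,z,y$ on scalar functions denote partial derivatives. Then (\ref{sd}) becomes
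\begin{equation}\label{plane}
\left\{
\begin{aligned}
\dot s&=\beta(F_z\cos\theta-F_s\sin\theta),\\
\dot z&=\beta(F_s\cos\theta+F_z\sin\theta),\\
\dot\theta&=\gamma\big(2J_{sz}\sin\theta+(J_{ss}-J_{zz})\cos\theta\big).
\end{aligned}\right.
\end{equation}
At $\theta=0$ the reflection exchanges the coordinates, so a force in the $z$-direction moves the point in the $s$-direction.

Fix a smooth even function $\chi$ with $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $w$ by $w'''=\chi$ and $w(0)=w'(0)=w''(0)=0$. Then $|w''|\le2$, and $w(z)=z^3/6$ for $|z|\le1$. Fix also a nonnegative $\psi\in C_c^\infty((1/3,2/3))$ with integral $1$. Let $\Psi''=\psi$ and
$$\phi(s,z)=\Big(\frac{\Psi(s+z)+\Psi(s-z)}2-\Psi(s)\Big)\chi(8z).$$
This function is even in $z$ and has compact support in $\{0<s<1\}$. It satisfies
\begin{equation}\label{bump}
\nabla\phi(s,0)=0,\qquad\phi_{zz}-\phi_{ss}=\psi(s)\quad\text{for }|z|\le1/8.
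\end{equation}
Adding $\phi$ to an energy thus leaves the force on the $s$-axis unchanged and pushes $\theta$ in one direction only.

Let $\eta=1/(2+(1+\beta LT)\Lambda)$ and $\mu=(1-\eta)M$, and let $|\lambda|\le(1-\eta)L$. Put $\kappa=\gamma\mu$ and define on $[0,T]$
\begin{equation}\label{par}
\begin{gathered}
\bar g(t)=fe^{\beta\lambda t},\quad\omega=\sqrt{\beta\kappa\bar g},\quad\rho=\sqrt{\beta\bar g/\kappa},\quad\Lambda_\lambda=\int_0^T\omega\,dt,\\
\Delta=\frac1{2+\max\omega},\quad\ell=\min\Big\{1,\frac{\beta\Delta}2\min\bar g\Big\},\quad h=\frac\ell{2n}.
\end{gathered}
\end{equation}
Each of $\eta,\bar g,\omega,\rho,\Delta,\ell$ is $K^{O(1)}$. For $\mathcal I\subset\{0,\dots,2n-1\}$ and $0<\delta,a\le1$, let
\begin{equation}\label{EI}
\begin{gathered}
E_{\mathcal I}(s,z)=-(f+\lambda s)z+G(s,z),\\
G=\mu\delta^3w(z/\delta)+ah^3\sum_{j\in\mathcal I}\phi(s/h-j,z/h).
\end{gathered}
\end{equation}
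The initial state is $s=z=\theta=0$.

The bumps in the sum have disjoint supports. So the Hessian has norm at most $|\lambda|+2M\delta+Ca$ and Lipschitz constant at most $\mu+Ca$. Also $F(0)=(0,f)^\top$. Hence Assumption A holds if $\delta,a\le c\eta$. The pathway of $E_\emptyset$ has $z=\theta=0$ and $\dot s=\beta\bar g$.

\subsection{Auxiliary estimate of the deflection}
\begin{lemma}\label{amp}
There are $\delta$ and $a$, independent of $\mathcal I$, such that every $E_{\mathcal I}$ satisfies Assumption A and, whenever $|\mathcal I|=n$, its pathway satisfies
$$z(T)\ge K^{-C}\min\{1,e^{\Lambda_\lambda}/n\}.$$
\end{lemma}
\begin{proof}
Let $[0,t_*]\subset[0,T]$ be the maximal interval on which
\begin{equation}\label{boot}
|z|+|\theta|\le\delta,\qquad\text{and}\qquad|z(t)|\le h/8\ \text{ if }t\le\Delta.
\end{equation}
We work on this interval and show that $t_*=T$.

Put $g=f+\lambda s$. Since $\nabla G(s,0)=0$ and $\|\nabla^2G\|\le C$, we have $|F_s|+|F_z-g|\le C|z|$. By (\ref{plane}),
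$$\dot s=\beta g+O(\delta(1+|g|)),\qquad\dot g=\lambda\dot s.$$
The Gronwall inequality gives first $|g|\le K^C$ and then
$$|g-\bar g|+|F_z-\bar g|+|\dot s-\beta\bar g|\le K^C\delta.$$
These constants do not depend on $\delta$, $a$ or $n$. We can therefore fix $\delta=K^{-C_2}\le c\eta$ so small that
$$\dot s=\beta\bar g(1+\epsilon_0),\quad F_z\sin\theta=\bar g(1+\epsilon_1)\theta,\quad\cos\theta=1+\epsilon_2,\quad|\epsilon_i|\le\Delta\le\tfrac12.$$
In particular $s(t)\ge\ell$ for $t\ge\Delta$. The pathway thus meets the bumps only for $t\le\Delta$, when $|z|\le h/8$. By (\ref{bump}), the last two equations of (\ref{plane}) take the form
\begin{equation}\label{coop}
\dot z=\alpha_1z+\beta\bar g(1+\epsilon_1)\theta,\qquad
\dot\theta=\alpha_2\theta+\kappa(1+\epsilon_2)z+q,
\end{equation}
where $|\alpha_i(t)|\le C$ and
$$q=\gamma ah\cos\theta\sum_{j\in\mathcal I}\psi(s/h-j)\ge0.$$
The off-diagonal coefficients and the source in (\ref{coop}) are nonnegative, so $z,\theta\ge0$.

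Set $u=z+\rho\theta$. Since $\beta\bar g=\omega\rho$ and $\kappa\rho=\omega$,
$$\dot u=\omega u+\rho q+(\alpha_1+\omega\epsilon_2)z+(\alpha_2+\beta\lambda/2+\omega\epsilon_1)\rho\theta.$$
As $\omega|\epsilon_i|\le1$, the last two terms are at most $Cu$ in absolute value. Hence
\begin{equation}\label{duh}
u(t)=K^{O(1)}\int_0^t\exp\Big(\int_r^t\omega\Big)q(r)\,dr.
\end{equation}
The source $q$ vanishes after time $\Delta$, and $\int_0^\Delta\omega\le1$. Changing variables from $t$ to $s$ shows that $\int q\,dt\le K^Cnah^2\le K^Cah$, and that $\int q\,dt=K^{O(1)}ah$ if $t_*\ge\Delta$. By (\ref{duh}),
$$z+\theta\le K^Cah\ \text{ for }t\le\Delta,\qquad z+\theta\le K^Cahe^{\Lambda_\lambda}\ \text{ for }t\le t_*.$$
Choose $a=K^{-C_3}\min\{1,ne^{-\Lambda_\lambda}\}$ with $C_3$ large. Then $a\le c\eta$, and both inequalities in (\ref{boot}) are strict on $[0,t_*]$. Thus $t_*=T$.

Since $\int_\Delta^{T-\Delta}\omega\ge\Lambda_\lambda-2$, formula (\ref{duh}) now gives
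$$u(T-\Delta)\ge K^{-C}ahe^{\Lambda_\lambda}\ge K^{-C}\min\{1,e^{\Lambda_\lambda}/n\}.$$
On $[T-\Delta,T]$ we have $\dot\theta\ge-C\theta$ and $\dot z\ge-Cz+\beta\bar g\theta/2$. Integrating these inequalities gives $z(T)\ge K^{-C}u(T-\Delta)$.
\end{proof}

\subsection{Sharp error estimates}
\begin{theorem}\label{main}
For $1\le k<N$, $T\ge1$, $f>0$ and $n\ge1$,
$$K^{-C}\min\{1,e^\Lambda/n\}\le\Err_n^*\le\Err_n\le K^C\min\{1,e^\Lambda/n\}.$$
Here $C$ is independent of $T$, $f$ and $n$.
\end{theorem}
\begin{proof}
By (\ref{apriori}), the exact and numerical positions stay within $K^C$ of $x_0$. This and Theorem \ref{upper} give the upper bound.

For the lower bound, let first $k=1$ and $N=2$. Take $\lambda=(1-\eta)L$, so that
$$\Lambda_\lambda\ge(1-\eta)e^{-\eta\beta LT/2}\Lambda\ge\big(1-\eta(1+\beta LT)\big)\Lambda\ge\Lambda-1.$$
Run an algorithm on $E_\emptyset$. Its evaluation points meet the supports of at most $n$ of the $2n$ possible bumps. Let $\mathcal I$ index $n$ of the others. Then $E_{\mathcal I}=E_\emptyset$ near every evaluation point, so the algorithm returns the same answer for both energies. By Lemma \ref{amp}, the two exact endpoints are at least $K^{-C}\min\{1,e^\Lambda/n\}$ apart. One of the two errors is at least half this distance.

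For general $k<N$, let the energies be independent of the other coordinates. Take $v_1$ in the $(s,z)$-plane and let $v_2,\dots,v_k$ be coordinate vectors orthogonal to it. These vectors lie in the kernel of $J$ and remain constant, so the pathways are the planar ones.
\end{proof}

\begin{corollary}\label{cor}
The best error constant $Q=\sup_n\Err_n/\tau$ satisfies
$$\log Q=\Lambda+O(T+|\log f|),$$
and so does $\liminf_{n\to\infty}\Err_n/\tau$. If Assumption A is replaced by the hypothesis of \cite{ZZZ} with constant $L_0$ and $x_0=0$, then $T^{-1}\log\log Q\to\beta L_0/2$ as $T\to\infty$.
\end{corollary}
\begin{proof}
Multiply the estimates of Theorem \ref{main} by $n/T$. For the last statement use Remark \ref{compare}. Take $L=M=f=L_0$ for the upper bound, and $f=L_0$, $L=L_0-M$ with arbitrarily small $M$ for the lower bound.
\end{proof}

\begin{remark}
A large force amplifies errors also while it decays. For $\lambda=-L/2$, the Hessian of $E_\emptyset$ has determinant $-L^2/4$ everywhere. The pathway runs straight into the only critical point, and $v$ is the exact lowest eigenvector throughout. Yet $\Lambda_\lambda\ge c\sqrt f$. So for $T=1$ and large $f$, the error constant on the family (\ref{EI}) is at least $e^{c\sqrt f}$.
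\end{remark}

\section{Examples with smooth energies}
The energies of Section 4 depend on $T$ and $n$, and their derivatives beyond the third are not uniformly bounded. For $\lambda>0$ the unperturbed pathway also escapes to infinity. We now show that none of these features causes the double exponential.

In this section $k=1$, $N=3$, $x=(s,z,y)$ and
$$v=\big(\sqrt{1-\nu^2}\cos\alpha,\ \sqrt{1-\nu^2}\sin\alpha,\ \nu\big)^\top,\qquad\alpha=\theta/2-\pi/4.$$
The initial direction is $v_0=(1,-1,0)^\top/\sqrt2$, that is, $\theta=\nu=0$.

Both examples use the following linearization. Suppose that near $z=0$
$$E=-g(s)z+A(y)+\tfrac12B(s,z,y)z^2.$$
Suppose also that $B$ vanishes on a curve $(s(t),0,y(t))$ with $\dot s=\beta g(s)$ and $\dot y=-\beta A'(y)$. On this curve $F=(0,g,-A')^\top$ and $Jv_0=-g'v_0$, so the curve solves (\ref{sd}) with $v=v_0$. Up to terms quadratic in the distance from this solution, (\ref{sd}) reads
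\begin{equation}\label{lin}
\begin{aligned}
\dot s&=\beta(g+\sqrt2A'\nu),&\dot y&=\beta(-A'+\sqrt2g\nu),\\
\dot z&=\beta(g'z+g\theta-\sqrt2A'\nu),\quad&\dot\theta&=\gamma(2g'\theta+g''z+E_{zz}),\\
\dot\nu&=\gamma\big((g'-A'')\nu+B_yz/\sqrt2\big).
\end{aligned}
\end{equation}

\subsection{One energy for all terminal times}
\begin{theorem}\label{fixed}
Let $0<\lambda<L$ and $0<\mu<M$. There is an energy $E\in C^\infty(\R^3)$ with bounded derivatives of each order $r\ge2$ that satisfies Assumption A with $x_0=0$ and $f=\sqrt2$ and has the following property. Its index-1 pathway from $(0,v_0)$ has $\|F(x(t))\|^2=1+e^{2\beta\lambda t}$, and for every $T\ge1$
$$\lim_{n\to\infty}\frac{\|x(T)-x_n\|}\tau\ge\exp\Big(\int_0^T\sqrt{\beta\gamma\mu\|F(x(t))\|}\,dt-C_ET\Big).$$
Here $C_E$ is independent of $T$.
\end{theorem}
\begin{proof}
Let $\xi=e^{\lambda y}-1-\lambda s$, $\zeta=\chi(s)\chi(z)\chi(y)$ and
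$$E=-(1+\lambda s)z-y+\mu\delta^3w(z/\delta)+\tfrac12\varepsilon\zeta\xi z^2.$$
Fix $\delta,\varepsilon>0$ small enough for Assumption A. On the exact pathway, $y=\beta t$, $g=1+\lambda s=e^{\beta\lambda t}$ and $\xi=z=\theta=\nu=0$.

We use $(y,\xi,z,\theta,\nu)$ as coordinates. One step of the scheme from a point of the pathway is exact in $y,z,\theta,\nu$, and it gives
$$\xi=g\,(e^{\beta\lambda\tau}-1-\beta\lambda\tau)=\tfrac12\beta^2\lambda^2g\tau^2+O(\tau^3).$$
We apply the expansion of the global error \cite[Theorem II.8.1]{HNW}. It states that if a smooth one-step method has local error $d(t)\tau^2+O(\tau^3)$ along a solution on a fixed interval, then its global error is $\tau\hat e(t)+O(\tau^2)$. Here $\hat e$ solves the variational equation with source $d$ and $\hat e(0)=0$, and the remainders may depend on the interval. By (\ref{lin}), the components of $\hat e$ satisfy
\begin{align*}
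d\hat\xi/dt&=\beta\lambda\hat\xi+\sqrt2\beta\lambda(1+g^2)\hat\nu+\tfrac12\beta^2\lambda^2g,\\
d\hat\theta/dt&=\gamma(2\lambda\hat\theta+\mu\hat z+\varepsilon\zeta\hat\xi),\\
d\hat z/dt&=\beta(\lambda\hat z+g\hat\theta+\sqrt2\hat\nu),\\
d\hat\nu/dt&=\gamma\lambda(\hat\nu+\varepsilon\zeta g\hat z/\sqrt2).
\end{align*}
All coefficients are nonnegative, so all four functions are nonnegative and nondecreasing. Since $\zeta(0)=1$, we have $\hat\theta(1/2)>0$.

Define $\omega,\rho,\Delta$ by (\ref{par}) with $\bar g=g$ and $\kappa=\gamma\mu$. Then $u=\hat z+\rho\hat\theta$ satisfies $\dot u\ge\omega u$. Hence
$$\hat z(T)\ge\hat z(T-\Delta)+\beta\Delta\hat\theta(T-\Delta)\ge e^{-C_ET}u(T-\Delta)\ge\exp\Big(\int_0^T\omega\,dt-C_ET\Big),$$
where $C_E$ is enlarged in the last step. The claim follows because $\sqrt{\|F\|}\le\sqrt g+1$.
\end{proof}

\subsection{Deciding between two saddle points}
\begin{theorem}\label{two}
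There are positive constants $c,T_0,f$ and $M_2,M_3,\dots$ with the following property. For every $T\ge T_0$ there are an initial state, two points $x_\pm\in\R^3$ with $\|x_+-x_-\|>2$, and a finite family of energies in $C^\infty(\R^3)$ such that:
\begin{itemize}
\item[(a)] Each energy satisfies Assumption A and $\|\nabla^rE\|\le M_r$ for all $r\ge2$. Each has nondegenerate index-1 saddle points at $x_\pm$.
\item[(b)] Each index-1 pathway converges to $x_+$ or $x_-$, and it is within distance $1$ of its limit for all $t\ge T$.
\item[(c)] Suppose a randomized algorithm uses at most $n$ evaluations and, for each energy of the family, names the limit with probability at least $2/3$. Then $n\ge\exp(e^{cT})$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: a fixed energy that responds to the sign of a deflection.}
Choose $g\in C_c^\infty(\R)$ with $g(s)=s$ on $[0,5]$, $g>0$ on $(0,6)$, $g(6)=0$ and $g'(6)=-1$. Let $\zeta=\psi(s-4)\chi(z)\chi(y)$ and
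$$\hat E=\lambda\big(-g(s)z\chi(z)+\tfrac12\cos y+\tfrac12\zeta yz^2\big).$$
Fix $\lambda>0$ so small that $\|\nabla^2\hat E\|\le L/3$ and $\|\nabla^3\hat E\|\le M/3$.

The points $(6,0,y)$ with $y\in\{0,\pm\pi\}$ are critical. The Hessian there has eigenvalues $-\lambda$, $-\frac\lambda2\cos y$ and $\lambda$, and $v_0$ belongs to the lowest one. At these points, with $v=v_0$, the linearization of (\ref{sd}) is block triangular. Its eigenvalues are
$$-\beta\lambda,\quad-\beta\lambda,\quad\tfrac12\beta\lambda\cos y,\quad-2\gamma\lambda,\quad-\gamma\lambda(1-\tfrac12\cos y).$$
Thus $y=\pm\pi$ gives two sinks, and $y=0$ gives a hyperbolic equilibrium $X_*$ with one unstable direction. Its unstable manifold is the segment $s=6$, $z=0$, $|y|<\pi$, $v=v_0$, on which $\dot y=\frac12\beta\lambda\sin y$. The two branches end at the two sinks.

The solution from $(3,0,0)$ with $v=v_0$ runs along the $s$-axis and converges to $X_*$. By (\ref{lin}), its variational equations include
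\begin{align*}
\dot z&=\beta\lambda(g'z+g\theta),&\dot\theta&=\gamma\lambda(2g'\theta+g''z+\zeta y),\\
\dot y&=\beta\lambda(y/2+\sqrt2g\nu),&\dot\nu&=\gamma\lambda\big((g'+1/2)\nu+\zeta z/\sqrt2\big).
\end{align*}
Start them with $y=\nu=0$ and $(z,\theta)=(\bar z,\bar\theta)\ne0$, where $\bar z,\bar\theta\ge0$. While $s\le5$, all coefficients are nonnegative and $z>0$ for $t>0$. So $y,\nu>0$ when $s=5$. Afterwards $\zeta=0$, so $\nu$ stays positive and $y\to\infty$. Variations tangent to the stable manifold of $X_*$ decay. Hence none of these initial variations is tangent to it.

Now consider the two solutions of (\ref{sd}) for $\hat E$ with initial values
\begin{equation}\label{pm}
(s,z,y,\theta,\nu)=(3,\pm\bar z,0,\pm\bar\theta,0),\qquad\bar z,\bar\theta\ge0,\quad d=\bar z+\bar\theta>0.
\end{equation}
By the stable manifold theorem, there are smooth coordinates $(p_1,p_2)\in\R\times\R^4$ near $X_*$ in which the local stable and unstable manifolds are $\{p_1=0\}$ and $\{p_2=0\}$. In a small neighborhood we have $\beta\lambda/4\le\dot p_1/p_1\le\beta\lambda$ for $p_1\ne0$, and $p_2$ decays exponentially in a suitable norm.

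For small $d$, both solutions lie in this neighborhood at a fixed time. There $p_1=\pm l(\bar z,\bar\theta)+O(d^2)$ with a linear form $l$. The transversality just proved and compactness give $|l(\bar z,\bar\theta)|\ge cd$. The two solutions therefore leave the neighborhood after a time comparable to $\log(1/d)$, with opposite signs of $p_1$. At exit, $p_2\to0$ as $d\to0$. They then follow opposite branches of the unstable manifold and converge exponentially to the sinks.

We conclude that, for all small $d$, the solutions (\ref{pm}) stay in $\{s\ge5/2\}$ and converge to different sinks. For $0<\epsilon<1$ they are within $\epsilon$ of their limits when $t\ge C\log(1/(d\epsilon))$.

\emph{Step 2: the family.}
Let $S$ be large, let $Z'''(s)=\chi(s/S)$, and put
\begin{align*}
G(s,z)&=\mu\chi(z)\Big(\frac{Z(s+z)-Z(s-z)}2-zZ'(s)\Big)\\
&=\frac{\mu\chi(z)}4\int_0^z(z-r)^2\big(Z'''(s+r)+Z'''(s-r)\big)\,dr.
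\end{align*}
This function is odd in $z$, has $\nabla G(s,0)=0$, and vanishes for $s\ge2S+2$. For $|z|\le1$ it satisfies $G_{zz}-G_{ss}=\mu\chi(s/S)z$. Each of its derivatives is bounded by a multiple of $\mu$, uniformly in $S\ge1$. Fix $\mu>0$ so small that $\|\nabla^2G\|\le\min\{\lambda/8,L/3\}$ and $\|\nabla^3G\|\le M/3$.

Let $n_S=\lceil\exp(S^{1/4})\rceil$, $h=1/n_S$ and $\bar a=\exp(-S^{1/3})$. For $0\le j<n_S$ and $\sigma=\pm1$, define
$$E_{j,\sigma}(x)=S^2\hat E(x/S)+G(s,z)+\sigma a_jh^3\phi\Big(\frac{s-1}h-j,\frac zh\Big),$$
where $a_j\in[0,\bar a]$ is chosen in Step 3. Take $x_0=(1,0,0)$, $f=\lambda$ and $x_\pm=(6S,0,\pm\pi S)$. For every $r$ we have $\bar ah^{3-r}\to0$ as $S\to\infty$. Hence (a) holds for large $S$.

\emph{Step 3: amplification of the bump.}
Let $\sigma=1$ and write $a$ for $a_j$. For $1\le s\le3S$ and $|z|\le1$ the variable $y$ decouples, so $y=\nu=0$. The other variables solve (\ref{plane}) for the energy $-\lambda sz$ plus a perturbation. The gradient of this perturbation vanishes on the $s$-axis, and its Hessian has norm at most $\lambda/4$.

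Suppose that $|z|+|\theta|\le1/S$, and that $|z|\le h/8$ while $s\le2$. Then $\dot s\in[\beta\lambda s/2,2\beta\lambda s]$ and
$$\dot z=\alpha_1z+b\theta,\qquad\dot\theta=\alpha_2\theta+\gamma\mu\chi(s/S)z\cos\theta+q.$$
Here $0\le\alpha_i\le C$, $b\in[\beta\lambda s/2,2\beta\lambda s]$ and $q=\gamma ah\psi((s-1)/h-j)\cos\theta$. So $z$ and $\theta$ are nonnegative and nondecreasing.

Crossing $1\le s\le2$ takes bounded time, and during it $z+\theta\le Cah^2$. For large $S$ this justifies both restrictions up to $s=2$. At $s=2$ we have $\theta\ge cah^2$.

Crossing $S/2\le s\le S$ takes time at least $c$. During it, $u=z+\sqrt S\theta$ satisfies $\dot u\ge c\sqrt Su$. If $z+\theta\le1/S$ holds up to $s=S$, then at that moment
$$1\ge u\ge cah^2e^{c\sqrt S}.$$
This is false for $a=\bar a$ and large $S$.

Let $\Phi(a)$ be the value of $z+\theta$ at $s=3S$, or $1/S$ if that level is reached earlier. Since $z+\theta$ is monotone in time and the solution depends continuously on $a$, the function $\Phi$ is continuous. We have $\Phi(0)=0$ and $\Phi(\bar a)=1/S$. Choose $a_j$ with $\Phi(a_j)=1/(2S)$. The pathway then reaches $s=3S$ in time at most $C\log S$.

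Replacing a planar energy $E(s,z)$ by $-E(s,-z)$ maps a solution $(s,z,\theta)$ of (\ref{plane}) to $(s,-z,-\theta)$. Here this replacement only changes $\sigma$. So the pathways for $\sigma=\pm1$ reach $s=3S$ with opposite values of $(z,\theta)$.

For $s\ge2S+2$ the energy equals $S^2\hat E(x/S)$, and $(x/S,v)$ solves (\ref{sd}) for $\hat E$. Step 1 applies with $1/(2S^2)\le d\le1/S$ and $\epsilon=1/S$. For each $j$, the two signs therefore lead to different limits in $\{x_+,x_-\}$. Both pathways are within distance $1$ of their limits for $t\ge C_4\log S$. Taking $S=e^{T/C_4}$ proves (b).

\emph{Step 4: the number of evaluations.}
Choose $(j,\sigma)$ uniformly at random. Fix the random choices of the algorithm and follow its first $n$ evaluations on the energy without a bump. They meet the supports of at most $n$ bumps. For every other $j$, the algorithm gives the same answer on $E_{j,1}$ and $E_{j,-1}$, so it is wrong on one of them. Its average success probability is thus at most $\frac12+\frac n{2n_S}$. This forces $n\ge n_S/3$, which exceeds $\exp(e^{cT})$ for $c=1/(5C_4)$ and large $T$.
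\end{proof}

\section{Extension to non-gradient systems}
Let $F\in C^1(\R^N,\R^N)$ have Jacobian $J$, not necessarily symmetric. The generalized HiSD \cite{YYZ} is
\begin{equation}\label{gsd}
\dot x=RF(x),\qquad\dot v_i=(I-v_iv_i^\top)Jv_i-\sum_{j<i}v_jv_j^\top(J+J^\top)v_i.
\end{equation}
First-order accuracy of its Euler scheme with Gram--Schmidt orthonormalization was obtained in \cite{ZZZ}. We define $\Err_n$ and $\Err_n^*$ as before, now over all fields $F$ satisfying Assumption A and with evaluations of $F$ and its derivatives. We set $\beta=\gamma=1$ in (\ref{Lam}). Identity (\ref{newton}) needs the symmetry of $J$, and without it the sharp exponent changes.

\begin{theorem}\label{gen}
For (\ref{gsd}) with $1\le k<N$, $T\ge1$, $f>0$ and $n\ge1$,
$$K^{-C}\min\{1,e^{\sqrt2\Lambda}/n\}\le\Err_n^*\le\Err_n\le K^C\min\{1,e^{\sqrt2\Lambda}/n\}.$$
\end{theorem}
\begin{proof}
Again $V^\top\dot V$ is skew-symmetric and (\ref{apriori}) holds. Now
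$$\dot P=(I-P)JP+PJ^\top(I-P).$$
For any matrix $W$, the block off-diagonal matrix $(I-P)WP+PW^\top(I-P)$ has norm at most $\|W\|$. Take two solutions $(x,V)$ and $(y,U)$, and put $e=x-y$ and $e_P=P-UU^\top$. Then
$$\|\dot e\|\le2\|F(x)\|\|e_P\|+L\|e\|,\qquad\|\dot e_P\|\le M\|e\|+C\|e_P\|,$$
and $\|\dot V-\dot U\|\le C(\|e\|+\|V-U\|)$. With
$$\Omega=(1+2M\|F(x)\|)^{1/2},\qquad D=M\|e\|+\Omega\|e_P\|+\|V-U\|,$$
these inequalities give $\dot D\le(\Omega+C)D$. We use this $D$ in the proof of Theorem \ref{upper}, whose local error estimate did not use symmetry. This gives $\Err_n\le K^Ce^{\sqrt2\Lambda}\tau$. As before, (\ref{apriori}) gives $\Err_n\le K^C$.

For the lower bound, take the parameters (\ref{par}) with $\lambda=(1-\eta)L$ and $\kappa=2\mu$. Then $\Lambda_\lambda\ge\sqrt2(\Lambda-1)$. In the plane, let
$$F=(f+\lambda s-H,\,0)^\top,\quad H=\mu\delta^2w'(z/\delta)+ahz\chi(8z/h)\sum_{j\in\mathcal I}\psi(s/h-j).$$
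The Jacobian has norm at most $\lambda+2M\delta+Ca$ and Lipschitz constant at most $\mu+Ca$. So Assumption A holds for $\delta,a\le c\eta$.

With $v=(-\sin(\theta/2),\cos(\theta/2))^\top$, system (\ref{gsd}) reads
$$\dot s=F_s\cos\theta,\quad\dot z=F_s\sin\theta,\quad\dot\theta=(\lambda-H_s)\sin\theta+(1+\cos\theta)H_z.$$
Start from $s=z=\theta=0$. For $\mathcal I=\emptyset$ the pathway stays on the $s$-axis. In general $|H|\le C|z|$, so under (\ref{boot}) the estimates for $\dot s$ and $F_z$ in the proof of Lemma \ref{amp} hold for $\dot s$ and $F_s$. Along the pathway we then have $H_z=\mu z+ah\sum_{j\in\mathcal I}\psi(s/h-j)$. This gives (\ref{coop}) with $\alpha_1=0$, $\kappa=2\mu$ and
$$1+\epsilon_2=\frac{1+\cos\theta}2,\qquad q=(1+\cos\theta)ah\sum_{j\in\mathcal I}\psi(s/h-j).$$
The rest of that proof uses only (\ref{coop}) and the sign, support and integral of $q$. Hence $z(T)\ge K^{-C}\min\{1,e^{\sqrt2\Lambda}/n\}$ whenever $|\mathcal I|=n$. We choose $\mathcal I$ as in Theorem \ref{main}. For general $k<N$ we give $F$ zero components in the other coordinates. The added vectors $v_2,\dots,v_k$ then lie in the kernels of $J$ and $J^\top$ and remain constant.
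\end{proof}

\section{Conclusions}
For energies with a bounded, Lipschitz continuous Hessian, the worst-case rate at which HiSD amplifies errors is $\sqrt{\beta\gamma M\|F\|}$, up to a bounded term. The force can grow exponentially, so the constant in the estimate of \cite{ZZZ} is doubly exponential in $T$. On this class, neither the first order nor the leading term $\Lambda$ of the exponent can be improved by any deterministic method. Higher smoothness, randomization and convergence of the pathway do not remove the double exponential. Along a given pathway, Theorem \ref{upper} bounds the amplification through $\int\sqrt{\|F\|}\,dt$, which is at most linear in $T$ when the force stays bounded.

Two questions remain open. One is the best constant $c$ in Theorem \ref{two}, where the pathway must spend part of its time returning to small forces. The other is the exact leading term for randomized algorithms and for classes of smoother energies.

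\end{document}
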